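\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\range}{\operatorname{range}}

\title{Sampling Once in the Canonical Polyadic Alternating Least Squares
Optimization: the Threshold Is $R^{3/2}$ Fibers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We determine, up to a logarithm, how many fibers the alternating least squares
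optimization of a rank-$R$ canonical polyadic decomposition (CPD-ALS) needs when
one sample per mode is drawn in advance and reused in every sweep. A single
subproblem needs only $O(R\log R)$ fibers. We show that the local convergence of
the whole iteration obeys a different law. Sampling by the leverage scores of the
matricized target needs $\Theta(R^3)$ fibers in the worst case, and with fewer the
exact decomposition can be an unstable fixed point. Sampling by products of factor
leverage scores needs $\Omega(R^2)$. For order-three tensors, however, the average
of these two distributions needs only $O(R^{3/2}\log R)$ fibers to match the
contraction factor of exact ALS up to any fixed tolerance. A similar mixture does
the same at every fixed order. The bound is independent of the mode sizes and of
the coherence, and a variant gives a near-optimal residual under small noise. The
exponent $3/2$ is optimal over all choices of fibers and weights, including
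pivoted QR. Such a sample is too small to solve all nearby subproblems accurately,
which takes $\Omega(R^2)$ fibers. The proof instead uses a Bernstein-type bound for
the spectral radius, in which the two matrix variances enter through their
geometric mean.

\section{Introduction}
The canonical polyadic decomposition (CPD) writes an order-$N$ tensor
$\cT\in\R^{n_1\times\dots\times n_N}$ as a sum of $R$ rank-one terms \cite{KB}. It
is usually computed by alternating least squares (ALS), which updates the factor
matrices $\bF_1,\dots,\bF_N$ in turn. Let $\bT_k$ be the mode-$k$ unfolding of
$\cT$, whose columns are called fibers, and let $\bW_k$ be the Khatri--Rao product
(KRP) of all factors except $\bF_k$. Sampled ALS computes
\begin{equation}\label{eq:ls}
\bF_k\leftarrow\arg\min_{\bF}\|\bS_k\bW_k\bF^T-\bS_k\bT_k^T\|_F^2,
\end{equation}
where $\bS_k$ selects and rescales $s$ rows. Most methods draw a new $\bS_k$ for
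each update \cite{BBK,LK,Bha}, so they must return to the tensor throughout the
optimization.

Fakih, Grigori and Pierce \cite{FGP} recently proposed to choose each $\bS_k$ once,
from the target, and then discard the tensor. They observe that $\bT_k^T$ has the
same leverage scores as the exact KRP $\bW_k^*$ when the exact factor $\bF_k^*$ has
full column rank. They prove that $O(\gamma R\log R)$ rows drawn by these scores
solve one subproblem to constant relative accuracy, where $\gamma$ compares the
scores of the current and the exact KRP and tends to one at the solution. As they
point out, this guarantee assumes an independent draw for each update, while the
reuse of the sample is supported by experiment.

Reuse changes the problem in two ways. The iterates depend on the sample, so the
error made on one fiber passes through the other modes and returns to the same
fiber. Each mode also minimizes a different function, so the iteration is not a
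descent method. We therefore ask: \emph{how many fixed fibers are needed for ALS to
converge, and how should they be chosen?}

We answer this question near an exact, nondegenerate decomposition. Let $\mu<1$ be
the contraction factor of a linearized sweep of exact ALS, and let $\varrho$ be the
asymptotic rate of the iteration with fixed samples. The table gives the worst-case
number of fibers per mode for $N=3$, with tolerances and failure probability held
constant.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Fixed sample & Goal & Fibers & Reference\\ \hline
target leverage scores & $\varrho\le\mu+\epsilon$ & $\Theta(R^3)$ &
 Prop.~\ref{prop:cubic}, Thm.~\ref{thm:cubiclower}\\
products of factor scores & $\varrho<1$ & $\Omega(R^2)$ & Section~\ref{sec:two}\\
average of the two & $\varrho\le\mu+\epsilon$ & $O(R^{3/2}\log R)$ &
 Thm.~\ref{thm:main}\\
any fibers and weights & $\varrho\le\mu+\epsilon$ & $\Omega(R^{3/2})$ &
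 Thm.~\ref{thm:lower}\\
any fibers and weights & all nearby subproblems accurate & $\Omega(R^2)$ &
 Prop.~\ref{prop:quad}\\ \hline
\end{tabular}
\end{center}

The upper bounds hold for every fixed order $N$. The last row shows that
Theorem~\ref{thm:main} cannot be obtained by making a least squares guarantee
uniform over the iterates. Theorem~\ref{thm:noise} adds that, for small noise, the
iteration settles at a point whose residual is close to the locally optimal one.

\section{Preliminaries}
Matrices are written in bold and linear operators on tensors in italic. We regard
tensors as vectors of the Euclidean space $H=\R^{n_1\times\dots\times n_N}$, with
$N\ge3$. The mode-$k$ unfolding of $x\in H$ is $x_{(k)}\in\R^{n_k\times m_k}$,
where $m_k=\prod_{j\ne k}n_j$. The $i$th leverage score of a subspace is the $i$th
diagonal entry of its orthogonal projector. The scores of a matrix are those of its
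range, and $\ell_i(\bW)$ denotes the $i$th score of $\bW$.

\subsection{Exact Alternating Least Squares}
Let $\cT=[\![\bF_1^*,\dots,\bF_N^*]\!]$, where the $R$ columns of every factor are
nonzero, so that $\bT_k=\bF_k^*\bW_k^{*T}$. Let
\[
J(\dot\bF_1,\dots,\dot\bF_N)=\sum_k[\![\bF_1^*,\dots,\dot\bF_k,\dots,\bF_N^*]\!]
\]
be the derivative of the model. Its kernel contains the $(N-1)R$ directions that
rescale columns without changing any rank-one term. Throughout, we assume that the
decomposition is \emph{nondegenerate}, meaning that the kernel contains nothing
else. This is the usual hypothesis for local convergence of ALS \cite{Usch}, and it
allows $R>n_k$. It implies that $\bW_k^*$ has full column rank, because no nonzero
rescaling direction changes only one factor.

Let $\bU_k$ be an orthonormal basis of $\range\bW_k^*$, and put
\[
V_k=\{x:\ x_{(k)}=\bF\bU_k^T\text{ for some }\bF\},\qquad
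V=V_1+\dots+V_N=\range J.
\]
The orthogonal projector $P_k$ onto $V_k$ is given by
$(P_kx)_{(k)}=x_{(k)}\bU_k\bU_k^T$. A sweep of exact ALS acts on the error, to
first order, by
\[
M=(I-P_N)\cdots(I-P_1)\big|_V,\qquad\text{and we set}\quad\mu=\|M\|.
\]
We have $\mu<1$, since a vector whose norm is preserved by $M$ is orthogonal to
every $V_k$.

\subsection{Alternating Least Squares with Fixed Samples}
A \emph{sample} is a list $\bS_1,\dots,\bS_N$ of matrices whose rows are multiples
of coordinate vectors. It is \emph{admissible} if every $\bS_k\bW_k^*$ has full
column rank. Write $\bO_k=\bS_k^T\bS_k$ for the diagonal matrix of weights, and
define operators on $H$ by
\[
(\Omega_kx)_{(k)}=x_{(k)}\bO_k,\qquad \Delta_k=P_k(\Omega_k-I),\qquad
(\widehat P_kx)_{(k)}=x_{(k)}\bO_k\bU_k(\bU_k^T\bO_k\bU_k)^{-1}\bU_k^T .
\]
For an admissible sample, $\widehat P_k$ is an oblique projector onto $V_k$. The
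next lemma is the sampled version of the linearization in \cite{Usch,ORU}.

\begin{lemma}\label{lem:lin}
For an admissible sample, a sweep of \eqref{eq:ls} is a smooth map on $R$-tuples of
rank-one tensors near the solution. It fixes the solution, and its derivative there
is
\[
\widehat M=(I-\widehat P_N)\cdots(I-\widehat P_1)\big|_V .
\]
Moreover, $y=(I-\widehat P_k)x$ if and only if
\begin{equation}\label{eq:step}
(I+\Delta_k)y=(I-P_k)x .
\end{equation}
\end{lemma}
\begin{proof}
The update commutes with column rescalings, so it acts on tuples of rank-one terms.
By nondegeneracy, $J$ identifies the tangent space of these tuples with $V$. For
any target $\cT'$, the approximations $\tilde\cT$ and $\tilde\cT^+$ before and
after the update of mode $k$ satisfy
\begin{equation}\label{eq:exact}
\tilde\bT_k^+-\bT'_k=(\tilde\bT_k-\bT'_k)
\big(\bI-\bO_k\bW_k(\bW_k^T\bO_k\bW_k)^{-1}\bW_k^T\big).
\end{equation}
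For $\cT'=\cT$ the first factor on the right vanishes at the solution, so the
derivative of the update is $I-\widehat P_k$. Finally,
$I+\Delta_k=(I-P_k)+P_k\Omega_k$. Thus \eqref{eq:step} says that $y-x\in V_k$ and
$y_{(k)}\bO_k\bU_k=0$, and these two conditions determine
$y=(I-\widehat P_k)x$.
\end{proof}

We denote the spectral radius of $\widehat M$ by $\varrho$, and put
$\varrho=\infty$ for an inadmissible sample. By the standard theory of fixed point
iterations, if $\varrho<\lambda<1$ then the error after $t$ sweeps is
$O(\lambda^t)$ from every sufficiently close start. If $\widehat M$ has an
eigenvalue of modulus greater than one, the solution is unstable.

\subsection{Earlier Work}
For one subproblem and an independent sample, products of factor leverage scores
give constant accuracy with $O(R^{N-1}\log R)$ rows \cite{SPALS,LK}. The exact
scores of the current KRP reduce this to $O(R\log R)$ \cite{Malik,Bha}. Gittens,
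Aggour and Yener \cite{GAY} prove convergence of a regularized ALS that is sketched
anew at each step. Sketches computed once appear in \cite{Wang,MB}, but they mix
all entries of the tensor. Identifiability of a CPD from sampled fibers is studied
in \cite{SD}. Our lower bounds concern the iteration \eqref{eq:ls}, not
identifiability.

For a fixed sample of fibers, the guarantee that follows from standard tools is to
embed the Kronecker product of the factor ranges, which takes $O(R^{N-1}\log R)$
rows \cite{Woodruff}. We know of no earlier convergence guarantee below this size,
and of no earlier lower bound that is superlinear in $R$ and holds for every choice
of fibers.

Our moment bound splits multiplication by a random matrix into parts that raise,
preserve and lower the degree. This classical device was recently applied to matrix
concentration by Heidary \cite{Hei} and by Bandeira, Kunisky, Nizi\'c-Nikolac,
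Pesenti and Wang \cite{BKNPW}, who bound norms. We add a weight on the degree,
which balances the two variances of a non-normal matrix. Controlling a spectral
radius through second moments of a random analytic function is in the spirit of
Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}.

\section{The Mixed Leverage Score Method}
The scores of $\bW_k^*$ measure how strongly a fiber influences the update. A fixed
sample must also account for how much of the error can sit on that fiber. We first
identify the space in which the error lies.

\subsection{The Core Space}
Let $\sC_k=\range\bF_k^*$, and let $\Pi_k$ project every mode-$k$ fiber
orthogonally onto $\sC_k^\perp$. Put $V_k'=\Pi_kV_k$, $V_k^0=(I-\Pi_k)V_k$ and
$V^0=\sum_kV_k^0$. Since $\Pi_jV_k=0$ for $j\ne k$, we have an orthogonal
decomposition
\[
V=V^0\oplus V_1'\oplus\dots\oplus V_N',\qquad \dim V^0\le NR^2,
\]
and $\Pi_j$ acts on $V$ as the projector onto $V_j'$.

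\begin{lemma}\label{lem:core}
The space $V^0$ is invariant under $P_k$, $\Delta_k$ and $\widehat P_k$, and
$\widehat MV\subseteq V^0$. Hence $\varrho$ is the spectral radius of
$\widehat M|_{V^0}$.
\end{lemma}
\begin{proof}
Each of the three operators multiplies $x_{(k)}$ on the right, so it commutes with
$\Pi_k$. Its range lies in $V_k$. It therefore maps $V^0$, and each $V_j'$ with
$j\ne k$, into $V_k^0$. Also $\widehat P_k$ is the identity on $V_k'$. Thus
$I-\widehat P_k$ removes the $V_k'$ component and leaves the other $V_j'$
components unchanged.
\end{proof}

Let $\bW_{jk}^*$ be the KRP of all exact factors except those of modes $j$ and $k$.
With the modes arranged in their natural order, define
\begin{equation}\label{eq:Z}
Z_k=\sum_{j\ne k}\sC_j\otimes\range\bW_{jk}^*\subseteq\R^{m_k},\qquad
D=\max_k\dim Z_k .
\end{equation}
Then $Z_k$ contains $\range\bW_k^*$, and it contains the rows of $x_{(k)}$ for
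every $x\in V^0\oplus V_k'$. We have $R\le D\le(N-1)R^2$. For $N=3$, the space
$Z_1$ is $\sC_2\otimes\sC_3$ and $D\le R^2$. Everything below remains true if
$Z_k$ is replaced by a larger subspace and $D$ is increased accordingly.

\subsection{The Sampling Distribution}
For a given mode $k$, write $\ell_i=\ell_i(\bW_k^*)$ and let $z_i$ be the leverage
scores of $Z_k$. We use any distribution $p=p^{(k)}$ on the fibers such that
\begin{equation}\label{eq:p}
p_i\ge\beta\max\{\ell_i/R,\ z_i/D\}
\end{equation}
for some $\beta\in(0,1]$. The average below satisfies this with $\beta=1/2$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (CPD-ALS with one mixed sample per mode).
\begin{enumerate}
\item For each mode $k$, set $p_i=\frac12(\ell_i/R+z_i/\dim Z_k)$.
\item Independently for each mode, draw $i_1,\dots,i_s$ i.i.d.\ from $p$. Row $t$
of $\bS_k$ is $e_{i_t}^T/\sqrt{sp_{i_t}}$.
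\item Store the matrices $\bS_k\bT_k^T$ and discard $\cT$.
\item Repeat \eqref{eq:ls} for $k=1,\dots,N$ with these matrices.
\end{enumerate}}}
\medskip

Suppose that all exact factors have full column rank. Then $p$ is determined by the
target alone. Indeed, $\sC_j=\range\bT_j$ and $\range\bW_k^*=\range\bT_k^T$, while
$\range\bW_{jk}^*$ is the row space of the unfolding whose rows are indexed by
modes $j$ and $k$. For $N=3$, the first term of $p$ is the distribution of
\cite{FGP}, and the second is that of \cite{LK} evaluated at the solution.

If $R>n_k$, a warm start can supply the first term. Let $\bW$ have rank $R$ and
range in $Z_k$, and let its projector be within $\sqrt{R/D}$ of $\bU_k\bU_k^T$ in
norm. Both projectors vanish on $Z_k^\perp$, so
$\sqrt{\ell_i}\le\sqrt{\ell_i(\bW)}+\sqrt{Rz_i/D}$. Using $\ell_i(\bW)$ in step~1
then gives \eqref{eq:p} with $\beta=1/4$.

\subsection{Computational Complexity}
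The scores are computed once, from bases of the spaces above. We do not optimize
this step. Afterwards the method stores $s\sum_kn_k$ entries of the tensor, and an
update costs $O(sR(N+R+n_k))$ operations. Both costs are linear in $s$.

\section{Theoretical Guarantees}
\subsection{A Moment Bound for Non-Normal Matrices}
The matrix Bernstein inequality \cite{Tropp} bounds the norm of an independent sum
by the larger of two variances. For high powers of the sum, their geometric mean
suffices. In this section a star on an operator denotes the adjoint.

\begin{lemma}\label{lem:moment}
Let $Y=\sum_tY_t$ be a finite sum of independent, centered, finitely valued random
operators on $\mathbb C^d$. Suppose that, for some $0<a\le b$,
\[
\sum_t\E Y_t^*Y_t\preceq a^2I,\qquad \sum_t\E Y_tY_t^*\preceq b^2I,\qquad
\|Y_t\|\le L .
\]
Let $q\ge1$ be an integer and $\theta=2\sqrt{qab}+qL$. Then
$\E\|Y^j\|_F^2\le d\,\theta^{2j}$ for $1\le j\le q$. In particular, the spectral
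radius of $Y$ exceeds $e\theta$ with probability at most $de^{-2q}$.
\end{lemma}
\begin{proof}
We work in the space $L^2$ of $\mathbb C^d$-valued functions of the underlying
independent variables, one variable for each $t$. Let $\E_t$ average over variable
$t$. The $\E_t$ are commuting orthogonal projectors, which gives the orthogonal
decomposition \cite{ES}
\[
f=\sum_Kf_K,\qquad f_K=\prod_{t\in K}(1-\E_t)\prod_{t\notin K}\E_t\,f .
\]
We call $|K|$ the degree of $f_K$. Multiplication by $Y_t$ commutes with $\E_u$ for
$u\ne t$, and $\E_tY_t\E_t=0$. Hence $Y=A^++A^-+A^0$, where
\[
A^+=\sum_tY_t\E_t,\qquad A^-=\sum_t\E_tY_t,\qquad
A^0=\sum_t(1-\E_t)Y_t(1-\E_t).
\]

Let $f$ be homogeneous of degree $h$. Then $A^+f$ has degree $h+1$, with components
$(A^+f)_K=\sum_{t\in K}Y_tf_{K\setminus t}$. By the Cauchy--Schwarz inequality and
independence,
\[
\|A^+f\|_{L^2}^2\le(h+1)\sum_{|K|=h}\sum_{t\notin K}\|Y_tf_K\|_{L^2}^2
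\le(h+1)a^2\|f\|_{L^2}^2 .
\]
The operator $A^-$ is the adjoint of $\sum_tY_t^*\E_t$. It therefore maps degree
$h$ to degree $h-1$ with norm at most $b\sqrt h$. The operator $A^0$ preserves each
component $K$, and only the terms with $t\in K$ act on it. Its norm on degree $h$
is thus at most $hL$.

Now put $\kappa=\sqrt{b/a}\ge1$ and
\[
\|f\|_\kappa^2=\sum_K\kappa^{2|K|}\|f_K\|_{L^2}^2\ \ge\ \|f\|_{L^2}^2 .
\]
Raising the degree costs a factor $\kappa$ in this norm, and lowering it gains the
same factor. Since $\kappa a=b/\kappa=\sqrt{ab}$, every $f$ of degree less than $q$
satisfies
\begin{equation}\label{eq:bands}
\|A^+f\|_\kappa\le\sqrt{qab}\,\|f\|_\kappa,\qquad
\|A^-f\|_\kappa\le\sqrt{qab}\,\|f\|_\kappa,\qquad
\|A^0f\|_\kappa\le qL\|f\|_\kappa .
\end{equation}
Applying this $j$ times to a constant vector $v$ gives
$\E\|Y^jv\|^2\le\theta^{2j}\|v\|^2$. Sum over an orthonormal basis. The last claim
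follows from Markov's inequality with $j=q$.
\end{proof}

\subsection{Convergence with a Fixed Sample}
The operator $\widehat M$ is a rational function of the weights. We replace it by a
problem that is linear in them. All spaces are now complexified. On $V^N$, and on
its invariant subspace $(V^0)^N$, let
$\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_N)$. For $\zeta\in\mathbb C$
define
\[
(Q(\zeta)x)_k=(I-P_k)x_{k-1}\quad\text{with }x_0:=\zeta x_N,\qquad
G(\zeta)=(I-Q(\zeta))^{-1}.
\]
Fix $0<\epsilon<1-\mu$ and put $g=3N/\epsilon$.

\begin{lemma}\label{lem:pencil}
(i) $G$ is analytic for $|\zeta|\mu<1$, and $\|G(\zeta)\|\le g$ for
$|\zeta|\le1/(\mu+\epsilon/2)$.

(ii) Suppose that $I+\Delta-Q(\zeta)$ has an inverse on $(V^0)^N$ of norm at most
$K$ for all $|\zeta|\le1/\lambda$. Then the sample is admissible,
$\varrho\le\lambda$, and $\|\widehat M^{t+1}x\|\le K\lambda^t\|x\|$ for all
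$x\in V^0$ and $t\ge0$.
\end{lemma}
\begin{proof}
(i) We solve $x_k=(I-P_k)x_{k-1}+f_k$ for $k=1,\dots,N$. Let $y$ solve this
recursion with $y_0=0$. Then $\|y_k\|\le\sqrt N\|f\|$ for each $k$. The condition
$x_0=\zeta x_N$ becomes $x_N=\zeta Mx_N+y_N$, which has a unique solution when
$|\zeta|\mu<1$. Since $\|x_k-y_k\|\le\|x_0\|$, we obtain
\[
\|G(\zeta)\|\le N\Big(1+\frac{|\zeta|}{1-|\zeta|\mu}\Big),
\]
which is at most $N(1+2/\epsilon)\le g$ on the stated disc.

(ii) At $\zeta=0$ the operator is block triangular, so each $I+\Delta_k$ is
invertible on $V^0$. On $V_k^0$ it maps the unfolding $\bF\bU_k^T$ to
$\bF(\bU_k^T\bO_k\bU_k)\bU_k^T$. Hence the sample is admissible.

Start the linearized iteration at $x\in V^0$, and let $x_k^t$ be the error after
update $k$ of sweep $t+1$. For small $\zeta$, equation \eqref{eq:step} shows that
$X(\zeta)=\sum_{t\ge0}\zeta^t(x_1^t,\dots,x_N^t)$ satisfies
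\[
(I+\Delta-Q(\zeta))X(\zeta)=((I-P_1)x,0,\dots,0).
\]
So $X$ extends analytically to $|\zeta|\le1/\lambda$ and is bounded there by
$K\|x\|$. Cauchy's estimate bounds $x_N^t=\widehat M^{t+1}x$ as claimed, and
Lemma~\ref{lem:core} gives $\varrho\le\lambda$.
\end{proof}

Next we compute the variances. Let $E_{k,i}$ be the projector that keeps only the
$i$th mode-$k$ fiber, and let $\Gamma_k$ be the orthogonal projector onto
$V^0\oplus V_k'$. For the sample in step 2 of Algorithm 1,
\[
\Delta_k=\sum_{t=1}^s\Delta_{k,t},\qquad
\Delta_{k,t}=\frac1s\Big(\frac{P_kE_{k,i_t}}{p_{i_t}}-P_k\Big).
\]

\begin{lemma}\label{lem:var}
If $p_i\ge\beta\ell_i/R$ for all $i$, then the $\Delta_{k,t}$ are centered and
$\sum_t\E\Delta_{k,t}^*\Delta_{k,t}\preceq\frac R{\beta s}I$ on $H$. If
\eqref{eq:p} holds, then also
\[
\sum_t\E\Delta_{k,t}\Gamma_k\Delta_{k,t}^*\preceq\frac D{\beta s}I,\qquad
\|\Delta_{k,t}\Gamma_k\|\le\frac{2\sqrt{RD}}{\beta s}.
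\]
\end{lemma}
\begin{proof}
Let $B_i=P_kE_{k,i}$. Then $\sum_iB_i=P_k$ and $B_i^*B_i=\ell_iE_{k,i}$. In
particular $B_i=0$ whenever $p_i=0$, so the terms are centered. Centering decreases
second moments in the semidefinite order. Summing over $p_i>0$, we have
$\sum_iB_i^*B_i/p_i\preceq(R/\beta)I$, which is the first bound.

For $x$ in the range of $\Gamma_k$ the rows of $x_{(k)}$ lie in $Z_k$, so
$\|E_{k,i}\Gamma_k\|^2\le z_i$. This gives
$B_i\Gamma_kB_i^*\preceq z_iP_kE_{k,i}P_k$, and hence
$\sum_iB_i\Gamma_kB_i^*/p_i\preceq(D/\beta)P_k$. It also gives
$\|B_i\Gamma_k\|\le\sqrt{\ell_iz_i}\le p_i\sqrt{RD}/\beta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the decomposition be nondegenerate, $0<\epsilon<1-\mu$ and $0<\delta<1$. Draw
$s$ fibers per mode as in Algorithm 1, from distributions satisfying \eqref{eq:p},
where
\begin{equation}\label{eq:s}
s\ge\frac{225N^2\sqrt{RD}}{\beta\epsilon^2}\,q,\qquad
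q=\Big\lceil\log_2\frac{8N^2R^2}{\epsilon\delta}\Big\rceil .
\end{equation}
Then with probability at least $1-\delta$ the sample is admissible,
$\varrho\le\mu+\epsilon$, and
\[
\|\widehat M^{t+1}x\|\le\frac{30N^2R}{\epsilon^{3/2}\delta^{1/2}}
(\mu+\epsilon)^t\|x\|\qquad(x\in V^0,\ t\ge0).
\]
In particular, $s=O\big(N^{5/2}R^{3/2}\epsilon^{-2}\log(NR/(\epsilon\delta))\big)$
suffices for Algorithm 1.
\end{theorem}
\begin{proof}
We work on $(V^0)^N$, whose dimension is at most $N^2R^2$. Put
$Y(\zeta)=G(\zeta)\Delta$, $r=1/(\mu+\epsilon)$ and $r'=1/(\mu+\epsilon/2)$.

For fixed $|\zeta|\le r'$, the operator $Y(\zeta)$ is a sum of $Ns$ independent
centered terms, one for each draw. Since $\Delta$ is block diagonal,
Lemmas~\ref{lem:pencil} and~\ref{lem:var} show that Lemma~\ref{lem:moment} applies
with
\begin{equation}\label{eq:ab}
a=g\sqrt{\frac R{\beta s}},\qquad b=g\sqrt{\frac D{\beta s}},\qquad
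L=\frac{2g\sqrt{RD}}{\beta s}.
\end{equation}
By \eqref{eq:s}, $qab\le1/25$ and $qL\le2/25$, so $\theta<1/2$. Therefore
$\E\|Y(\zeta)^j\|_F^2\le N^2R^2\,4^{-j}$ for $1\le j\le q$.

We now make this uniform in $\zeta$. If $f(\zeta)=\sum_nf_n\zeta^n$ is analytic on
$|\zeta|\le r'$, the Cauchy--Schwarz inequality and Parseval's identity give
\[
\sup_{|\zeta|\le r}\|f(\zeta)\|_F^2
\le\frac{\sum_n\|f_n\|_F^2\,r'^{\,2n}}{1-(r/r')^2}
\le\frac2\epsilon\int_0^{2\pi}\|f(r'e^{\mathrm i\phi})\|_F^2\,\frac{d\phi}{2\pi}.
\]
Taking $f=Y^j$, we find
\[
\E\sum_{j=1}^q2^j\sup_{|\zeta|\le r}\|Y(\zeta)^j\|_F^2\le\frac{2N^2R^2}\epsilon .
\]
Let $\Lambda^2=2N^2R^2/(\epsilon\delta)$. By Markov's inequality, with probability
at least $1-\delta$ we have $\|Y(\zeta)^j\|\le\Lambda2^{-j/2}$ for all
$|\zeta|\le r$ and $0\le j\le q$. The choice of $q$ then gives
$\|Y(\zeta)^q\|\le1/2$. Hence
\[
(I+Y)^{-1}=\big(I-(-Y)^q\big)^{-1}\sum_{j<q}(-Y)^j
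\]
exists and has norm at most $2\Lambda/(1-2^{-1/2})\le7\Lambda$. Since
$I+\Delta-Q=G^{-1}(I+Y)$, Lemma~\ref{lem:pencil}(ii) applies with
$\lambda=\mu+\epsilon$ and $K=7\Lambda g\le30N^2R\,\epsilon^{-3/2}\delta^{-1/2}$.
\end{proof}

The prefactor is polynomial in $R$, so the non-normality of $\widehat M$ costs only
logarithmically many additional linearized sweeps. The source of the exponent is
visible in \eqref{eq:ab}. A bound on $\|Y\|$ would need $b\lesssim1$, that is,
$s\gtrsim D$. The spectral radius needs only $ab\lesssim1$, that is,
$s\gtrsim\sqrt{RD}$. For an overcomplete $n\times n\times n$ tensor we have
$D\le n^2$, and the sample size is $n\sqrt R$ up to the logarithm and the
tolerance.

Without the second term of the mixture, only $a$ is controlled. This yields the
following bound, which Theorem~\ref{thm:cubiclower} shows to be sharp in $R$ and
$\delta$.

\begin{proposition}\label{prop:cubic}
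If $p_i\ge\beta\ell_i/R$ and $s\ge9N^4R^3/(\beta\epsilon^2\delta)$, then
$\varrho\le\mu+\epsilon$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
On $(V^0)^N$, Lemma~\ref{lem:var} gives
$\E\|\Delta\|_F^2\le N^2R^3/(\beta s)\le\delta/g^2$. So $g\|\Delta\|<1$ with
probability at least $1-\delta$. In that case $I+G(\zeta)\Delta$ is invertible for
all $|\zeta|\le1/(\mu+\epsilon)$, and Lemma~\ref{lem:pencil}(ii) applies.
\end{proof}

\subsection{Noisy Targets}
Now let the target be $\cT_\sigma=\cT+\sigma\mathcal E$, where $\mathcal E$ is
fixed and its component $e^\perp$ orthogonal to $V$ is nonzero. Let
$\mathrm{OPT}_\sigma$ be the least squared residual among rank-$R$ decompositions
in a small neighborhood of that of $\cT$. By nondegeneracy these form a smooth
manifold with tangent space $V$, so
$\mathrm{OPT}_\sigma=\sigma^2\|e^\perp\|^2+O(|\sigma|^3)$.

\begin{theorem}\label{thm:noise}
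In the setting of Theorem~\ref{thm:main}, let $\tau>0$ and
$q'=\lceil\log_4(4N\dim V/\delta)\rceil$, and suppose that
\[
s\ge\frac{225N^2\sqrt{RD}}{\beta\epsilon^2}
\max\Big\{q,\ q',\ \frac N{\tau\delta}\Big\}.
\]
With probability at least $1-3\delta$ the following holds. For all sufficiently
small $\sigma$, the sweep applied to $\cT_\sigma$ has an attracting fixed point
near the solution, and its sum $\tilde\cT_\sigma$ satisfies
\[
\lim_{\sigma\to0}
\frac{\|\tilde\cT_\sigma-\cT_\sigma\|_F^2}{\mathrm{OPT}_\sigma}\le1+\tau .
\]
\end{theorem}
\begin{proof}
On the event of Theorem~\ref{thm:main}, the implicit function theorem gives an
attracting fixed point that depends smoothly on $\sigma$. Start a sweep at this
point. The residual after update $k$ has the form
$\sigma(x_k-e^\perp)+O(\sigma^2)$, with $x_k\in V$ and $x_0=x_N$. Differentiating
\eqref{eq:exact} gives $x_k-e^\perp=(I-\widehat P_k)(x_{k-1}-e^\perp)$. By
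\eqref{eq:step} and $P_ke^\perp=0$, the vector $x=(x_1,\dots,x_N)$ solves
\[
(I+Y)x=Gv\ \text{ on }V^N,\qquad G=G(1),\quad Y=G\Delta,\quad
v=(\Delta_ke^\perp)_{k=1}^N .
\]
The limit in the theorem equals $1+\|x_N\|^2/\|e^\perp\|^2$. It remains to bound
$\|x\|$.

The last two bounds of Lemma~\ref{lem:var} do not apply to $V_j'$ for $j\ne k$, and
we use independence there instead. Let $\mathscr F$ be the space of $V^N$-valued
functions $f$ of the draws such that, for each $j$, $\Pi_jf$ depends only on the
draws of mode $j$. Here $\Pi_j$ acts on each block. It commutes with $\Delta_j$,
and $\Pi_j\Delta_k=0$ for $k\ne j$. It also commutes with every $P_k$, because
$\Pi_jP_k=0=P_k\Pi_j$ for $k\ne j$, and hence with $G$. It follows that
$\mathscr F$ contains the constants and $Gv$, and that
$Y\mathscr F\subseteq\mathscr F$.

Let $Y_{k,t}$ be the term of $Y$ belonging to draw $t$ of mode $k$. Let
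$Y^\flat_{k,t}$ be the same term with $\Delta_{k,t}\Gamma_k$ in place of
$\Delta_{k,t}$. For $f\in\mathscr F$, the components of $f$ in $V_j'$, $j\ne k$, do
not depend on this draw. Therefore
\[
Y_{k,t}f=Y_{k,t}\E_{k,t}f+Y^\flat_{k,t}(1-\E_{k,t})f .
\]
In the notation of Lemma~\ref{lem:moment}, this says that $Yf=A^+f+A^-f+A^0f$,
where $A^+$ is built from $Y$, while $A^-$ and $A^0$ are built from $Y^\flat$. The
estimate for $A^+$ uses only $a$, and the other two use only $b$ and $L$. So
\eqref{eq:bands} holds with the parameters \eqref{eq:ab} and with $q'$ in place of
$q$. We conclude that
\[
\|Yf\|_\kappa\le\tfrac12\|f\|_\kappa\qquad
\text{for all }f\in\mathscr F\text{ of degree less than }q'.
\]

Applied to constants, this gives $\E\|Y^{q'}\|_F^2\le4^{-q'}N\dim V$. Thus
$\|Y^{q'}\|\le1/2$ except with probability $\delta$. Next, $Gv$ is homogeneous of
degree one, so Lemma~\ref{lem:var} gives
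$\|Gv\|_\kappa^2\le\kappa^2Na^2\|e^\perp\|^2=Nab\|e^\perp\|^2$. Hence
$w=\sum_{j<q'}(-Y)^jGv$ satisfies $\E\|w\|^2\le4Nab\|e^\perp\|^2$. Since
$x=(I-(-Y)^{q'})^{-1}w$, Markov's inequality shows that, outside one more event of
probability $\delta$,
\[
\|x\|^2\le4\|w\|^2\le\frac{16Nab}\delta\|e^\perp\|^2\le\tau\|e^\perp\|^2 .\qedhere
\]
\end{proof}

\section{Lower Bounds from Synthetic Tensors}
All our lower bounds come from one family of order-three tensors, for which the
spectrum of $\widehat M$ can be written down for every sample.

\subsection{An Exactly Solvable Family}
Let $\bC=(c_{lj})$ have $R$ nonzero, pairwise nonparallel columns $c_j$, and let
\[
\cT_{\bC}=[\![\bI,\bI,\bC]\!]=\sum_{j=1}^Re_j\circ e_j\circ c_j .
\]
The mode-1 fibers are indexed by pairs $(j,l)$. The corresponding row of $\bW_1^*$
is $c_{lj}e_j^T$, and its leverage score is $c_{lj}^2/\|c_j\|^2$. Given an
admissible sample with mode-1 weights $\omega_{jl}$, define probability
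distributions and coefficients by
\[
\pi_j(l)=\frac{\omega_{jl}c_{lj}^2}{\sum_{l'}\omega_{jl'}c_{l'j}^2},\qquad
\alpha_{ji}=\sum_{l:\,\pi_j(l)>0}\pi_j(l)\frac{c_{li}}{c_{lj}} .
\]
Define $\pi'_j$ and $\alpha'_{ji}$ in the same way from the mode-2 weights.

\begin{lemma}\label{lem:family}
The decomposition of $\cT_{\bC}$ is nondegenerate, and
\[
\mu=\max_{i\ne j}\frac{|c_i^Tc_j|}{\|c_i\|\|c_j\|},\qquad
\varrho=\max_{i\ne j}|\alpha_{ji}\alpha'_{ij}|
\]
for every admissible sample.
\end{lemma}
\begin{proof}
Call $x_{ij:}$ the $(i,j)$ tube of $x$. For $i\ne j$, the $(i,j)$ tube of
$J(\dot\bF)$ is $(\dot\bF_1)_{ij}c_j+(\dot\bF_2)_{ji}c_i$. The $(j,j)$ tube is
$((\dot\bF_1)_{jj}+(\dot\bF_2)_{jj})c_j+\dot\bF_3e_j$. So $\ker J$ consists of the
rescalings. The space $V$ is the orthogonal sum of the planes
$\operatorname{span}(c_i,c_j)$ on the off-diagonal tubes and of the whole diagonal
tubes.

The operator $\widehat P_1$ acts on each tube $(i,j)$ separately, by
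\begin{equation}\label{eq:tube}
y\mapsto c_j\sum_{l:\,\pi_j(l)>0}\pi_j(l)\,y_l/c_{lj}.
\end{equation}
The same holds for $\widehat P_2$ with $c_i$ and $\pi_i'$. The operator
$\widehat P_3$ keeps exactly the diagonal tubes, so $\widehat M$ vanishes on them.
On an off-diagonal tube, the first two updates are
\[
uc_j+wc_i\ \mapsto\ -\alpha_{ji}wc_j+wc_i\ \mapsto\
-\alpha_{ji}wc_j+\alpha_{ji}\alpha'_{ij}wc_i .
\]
The eigenvalues on this plane are $0$ and $\alpha_{ji}\alpha'_{ij}$. For exact ALS
the map is the product of the orthogonal projectors onto the lines perpendicular to
$c_j$ and $c_i$. Its norm is the absolute cosine of their angle.
\end{proof}

\subsection{Arbitrary Fibers and Weights}
The next theorem allows the sample to be chosen with full knowledge of the
decomposition. It covers, in particular, the deterministic and hybrid pivoted QR
samples of \cite{FGP}.

\begin{theorem}\label{thm:lower}
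For every even $R\ge32$ there is an $R\times R\times R$ tensor with invertible
factor matrices and $\mu\le3/4$ such that every sample with at most $s$ fibers in
mode 1 satisfies
\[
\varrho\ge1-2\sqrt{s/R^{3/2}} .
\]
This holds for all weights and for any number of fibers in the other two modes. In
particular, $\varrho\le7/8$ requires $s\ge R^{3/2}/256$.
\end{theorem}
\begin{proof}
Let $n=R/2$ and $\xi=n^{-1/2}\le1/4$. Split the $2n$ rows of $\bC$ into $n$ pairs,
and label its columns $1,\dots,n$ and $\bar1,\dots,\bar n$. The column $c_j$ equals
$1$ on pair $j$ and $\xi$ on all other rows. The column $c_{\bar j}$ equals
$(1,1+1/n)$ on pair $j$ and vanishes elsewhere.

The matrix $\bC$ is invertible. In a vanishing combination of its columns,
subtracting the two rows of pair $j$ shows that $c_{\bar j}$ has coefficient zero,
and the matrix $(1-\xi)\bI+\xi\mathbf 1\mathbf 1^T$ is invertible. The cosine
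between $c_i$ and $c_j$ is $(1+2\xi-2\xi^2)/(2-\xi^2)<3/4$. The cosine between
$c_i$ and $c_{\bar j}$ is at most $(2-\xi^2)^{-1/2}<3/4$, and the barred columns
are orthogonal. So $\mu\le3/4$.

Consider an admissible sample, which forces $s\ge R$. Put $\nu=1-(1+1/n)\varrho$.
All entries of $\bC$ are nonnegative, so every $\alpha$ and $\alpha'$ is a sum of
nonnegative terms.

\emph{Each $\pi_j$ and each $\pi_j'$ has mass at least $\nu$ outside pair $j$.}
Indeed, $\alpha_{j\bar j}\ge\pi_j(\text{pair }j)$ and
$\alpha'_{\bar jj}\ge(1+1/n)^{-1}$. By Lemma~\ref{lem:family},
$\pi_j(\text{pair }j)\le(1+1/n)\varrho=1-\nu$. Exchanging the two modes gives the
same bound for $\pi_j'$.

\emph{This mass cannot be carried by few fibers.} Suppose that $\nu>0$, so that
$\varrho<1$. For some unbarred $j$, at most $s/n$ of the sampled mode-1 fibers have
first index $j$. Then $\pi_j$ gives mass at least $\nu n/s$ to a row in some pair
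$i\ne j$. On that row $c_i/c_j=\sqrt n$, so $\alpha_{ji}\ge\nu n^{3/2}/s$. Outside
pair $i$ we have $c_j/c_i\ge1$, so $\alpha'_{ij}\ge\nu$. Therefore
\[
1>\varrho\ge\nu^2n^{3/2}/s .
\]

Whatever the sign of $\nu$, we obtain $\nu\le(s/n^{3/2})^{1/2}$, and thus
\[
\varrho\ge\frac{1-(s/n^{3/2})^{1/2}}{1+1/n}
\ge1-2^{3/4}\sqrt{s/R^{3/2}}-\frac2R .
\]
Since $s\ge R\ge32$, we have $2/R\le0.3\sqrt{s/R^{3/2}}$. Also $2^{3/4}<1.7$, which
completes the proof.
\end{proof}

On the same tensor, Theorem~\ref{thm:main} with $\epsilon=1/8$ achieves
$\varrho\le7/8$ with $O(R^{3/2}\log R)$ fibers.

\subsection{The Two Distributions Taken Separately}\label{sec:two}
Products of factor scores fail for a simple reason. For $\bC=\bI$ they are uniform
on the $R^2$ fibers of each mode, and an admissible sample must contain all $R$
nonzero fibers. The sample is therefore admissible with probability at most
$s/R^2$.

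The target scores fail through a rare fiber of small leverage, which receives a
large weight and is then reused in every sweep.

\begin{theorem}\label{thm:cubiclower}
For all $R\ge2$ and $s\ge R$ there is an $R\times R\times(R+1)$ tensor, with
factors of full column rank and $\mu\le3/4$, that has the following property. If
$s$ fibers per mode are drawn independently by the exact leverage scores of
$\bT_k^T$, with the usual weights $1/(sp_i)$, then
\[
\Pr[\varrho\ge2]\ \ge\ 1-\exp\big(-2^{-14}\min\{s,R^3/s\}\big)-3Re^{-s/(24R)} .
\]
\end{theorem}
\begin{proof}
Let $t=s/R$ and $\xi=1/(48\max\{t,\sqrt R\})$. Index the rows of $\bC$ by
$0,1,\dots,R$. Let $c_j$ equal $1$ on rows $0$ and $j$, and $\xi$ on the other
rows. Then $\bC$ has full column rank and $\|c_j\|^2=2+(R-1)\xi^2\le3$. All cosines
are at most $(1+2\xi+R\xi^2)/2<3/4$.

In modes 1 and 2, the fiber $(j,l)$ has probability $c_{lj}^2/(R\|c_j\|^2)$. Hence
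$\pi_j$ and $\pi'_j$ are the empirical distributions of $l$ among the draws with
first index $j$. The number of such draws is binomial with mean $t$, and the number
of mode-2 draws of $(j,0)$ is binomial with mean at least $t/3$. By Chernoff's
bounds, except with probability $2Re^{-t/3}+Re^{-t/24}\le3Re^{-t/24}$, all counts
of the first kind are at most $2t$ and all counts of the second kind are at least
$t/6$. On this event $\alpha'_{ij}\ge\pi_i'(0)\ge1/12$ for all $i\ne j$.

Suppose in addition that some mode-1 draw is a fiber $(j,i)$ with
$i\notin\{0,j\}$. Then $\alpha_{ji}\ge1/(2t\xi)\ge24$. So $\varrho\ge2$, either by
Lemma~\ref{lem:family} or because the sample is inadmissible. Each draw is of this
kind with probability at least $(R-1)\xi^2/3\ge R\xi^2/6$. The probability that
none occurs is at most $\exp(-sR\xi^2/6)$, and
$sR\xi^2/6=\min\{s,R^3/s\}/13824$.
\end{proof}

For $100R\ln R\le s=o(R^3)$, the probability tends to one, and in the same regime
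the sample is admissible with probability tending to one by the usual leverage
score bound \cite{Woodruff}. The exact decomposition is then an unstable fixed
point, although $\beta=1$ and $\gamma=1$ there. For $s\ge R^3$ and large $R$, the
failure probability is still at least a constant times $R^3/s$. This matches
Proposition~\ref{prop:cubic}.

\subsection{Accuracy of the Subproblems}
Finally, a sample of the size in Theorem~\ref{thm:main} cannot in general be an
accurate sketch of all the subproblems near the solution.

\begin{proposition}\label{prop:quad}
Let $R\ge2$ be a power of two and let $\bC$ be an orthogonal Hadamard matrix, so
that $\mu=0$. For every admissible sample with at most $s$ fibers in mode 1, there
is a sequence of factor matrices converging to those of $\cT_{\bC}$ along which
\[
\lim\frac{\|\bW_1\bF_{\rm sk}^T-\bT_1^T\|_F^2}
{\min_{\bF}\|\bW_1\bF^T-\bT_1^T\|_F^2}\ \ge\ \frac{R^2}s ,
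\]
where $\bF_{\rm sk}$ is the solution of \eqref{eq:ls}.
\end{proposition}
\begin{proof}
Some $\pi_j$ has at most $s/R$ atoms. Put $\varphi_l=\pi_j(l)/c_{lj}$. Then
$\varphi^Tc_j=1$ and $\|\varphi\|^2=R\sum_l\pi_j(l)^2\ge R^2/s$. Choose a unit
vector $y\perp c_j$ with $\varphi\in\operatorname{span}(c_j,y)$, and replace $c_j$
by $c_j+\sigma y$ in the third factor. The error is $\sigma y$ on the tube $(j,j)$.
By \eqref{eq:exact} and \eqref{eq:tube}, the exact and the sampled updates of
$\bF_1$ leave residuals $\sigma y$ and $\sigma(y-c_j\varphi^Ty)$, up to
$O(\sigma^2)$. As $\sigma\to0$, the ratio of their squared norms tends to
$1+(\varphi^Ty)^2=\|\varphi\|^2$.
\end{proof}

\section{Conclusion and Future Work}
Sampling once has a price in CPD-ALS. In the worst case it raises the number of
fibers per mode from $R$ to $R^{3/2}$, up to a logarithm, and no selection rule
avoids this. The leverage scores of the target are the right distribution for one
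subproblem, but on their own they raise the price to $R^3$. Averaging them with the
scores of the space that contains the error attains the optimal exponent.

Our results are local. The neighborhood of convergence, and the noise level allowed
in Theorem~\ref{thm:noise}, depend on the tensor and on the sample, and we have not
estimated them. The upper bound compares $\varrho$ with the norm $\mu$ of the exact
sweep, which can exceed its spectral radius. The lower bounds are worst-case
statements, so they are consistent with the good results reported in \cite{FGP},
and Theorem~\ref{thm:lower} does not exclude very slow convergence with fewer
fibers. It remains to close the logarithmic gap, to treat noise of fixed size, and
to sample from the scores of $Z_k$ efficiently when $N>3$.

\end{document}
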